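\documentclass[english]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\rmd}{\mathrm{d}}
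\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmI}{\mathrm{I}}
\newcommand{\rmO}{\mathrm{O}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Sin}{\Sigma^{\mathrm{in}}}
\newcommand{\Sout}{\Sigma^{\mathrm{out}}}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Rejection-free Hamiltonian Monte Carlo algorithms with implicit integrators and arbitrary time steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo (HMC) needs a reversible and volume-preserving integrator. For nonseparable or constrained systems the usual candidates are implicit, and their equations can have several solutions or none. Unbiased algorithms based on them reject the move when the solver, a reversibility check or the Metropolis test fails. We show that all three kinds of rejection can be removed, for every time step. Let the Hamiltonian be smooth and even in the momenta, with compact sublevel sets. We follow the solution curves of the scheme as the step varies, and exchange the roles of the initial and final states whenever the step or the discrete energy reaches a prescribed bound. On almost every energy shell, this defines almost everywhere a symplectic and reversible bijection. The construction covers the implicit midpoint rule, RATTLE, and the generalized Störmer--Verlet scheme when the Hessian in the momenta is positive definite. It gives unbiased HMC algorithms without an acceptance step. It also turns the rejections of any one-step reversibility-checked algorithm into moves, without increasing any asymptotic variance. Under convexity in the momenta and a mild nondegeneracy condition, we prove geometric ergodicity at a rate which does not deteriorate as the time step tends to infinity, on compact position spaces and for a class of Riemannian Hamiltonians with light tails. Under polynomial growth assumptions, the mean number of curves followed in one step is finite. With suitable tuning it stays bounded for $n$ independent copies of the system and a time step of order $n^{-1/4}$. All results assume that the curves are followed exactly.
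\end{abstract}

\section{Introduction}

A basic task in computational statistical physics and in Bayesian inference is to compute averages with respect to a measure
\begin{equation}
  \label{eq:mu}
  \mu(\rmd q\,\rmd p)=Z^{-1}\rme^{-H(q,p)}\,\rmd q\,\rmd p,
\end{equation}
or to its marginal $\pi$ in the position $q$. Here the Hamiltonian $H$ is invariant under $S(q,p)=(q,-p)$. Hamiltonian Monte Carlo and its generalized version, (G)HMC~\cite{duane,horowitz}, alternate random updates of the momenta with a numerical integration of
\begin{equation*}
  \dot x=J\nabla H(x),\qquad x=(q,p),\qquad J=\begin{pmatrix}0&\rmI_m\\-\rmI_m&0\end{pmatrix}.
\end{equation*}
If the numerical flow $\varphi$ preserves volume and $S\circ\varphi$ is an involution, a Metropolis test removes the discretization bias.

The standard schemes with these two properties are implicit when the positions are constrained, or when $H$ is not separable. The main example of the second situation is Riemannian Manifold HMC~\cite{girolami}, for which
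\begin{equation}
  \label{eq:riemann}
  H(q,p)=U(q)+\frac12\,p^{\mathsf T}D(q)p,\qquad U=V-\frac12\ln\det D,
\end{equation}
and $\pi\propto\rme^{-V}$. For a fixed time step $\dt$, an implicit scheme defines a relation rather than a map. A solver may find no solution, or a solution from which it does not find its way back. Lelièvre, Santet and Stoltz~\cite{lss} proved that (G)HMC is unbiased for a general Hamiltonian if such moves are detected by a reversibility check and rejected. Earlier checks for constrained systems are due to~\cite{zappa,lrs}, and a check for barrier metrics to~\cite{noble}.

These rejections can be the main source of inefficiency. In the double well example of~\cite{lss} with $\dt=0.69$, the solver and the check discard $51\%$ of the proposals, and the Metropolis test a further $13\%$. Improving the solver, or using several solutions as in~\cite{lsz}, does not help when there is no solution. This leaves the question whether an implicit scheme can be turned into a global reversible and volume-preserving map, for a time step of any size, without discarding anything.

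We answer it positively. The idea is easiest to see on the implicit midpoint rule. Its solutions are parametrized by the midpoint $z$ and the step $s$, the initial and final states being
\begin{equation*}
  x_-=z-\frac s2J\nabla H(z),\qquad x_+=z+\frac s2J\nabla H(z).
\end{equation*}
With $\omega=\rmd q\wedge\rmd p$, one has
\begin{equation}
  \label{eq:key_intro}
  x_+^*\omega-x_-^*\omega=\rmd s\wedge\rmd H(z).
\end{equation}
The right-hand side vanishes where $s$ is constant, which is the symplecticity of the scheme. It also vanishes where $H(z)$ is constant. It therefore vanishes on the whole boundary of the compact set $\{0\leqslant s\leqslant\dt,\ H(z)\leqslant E\}$. Start from $(z,s)=(x,0)$ and move inside this set along the curve on which $x_-$ is constant. On reaching the boundary, continue along the curve on which $x_+$ is constant, and keep alternating until $s=0$ again. We call this procedure \emph{reflected continuation}. Identity~\eqref{eq:key_intro} provides a finite invariant measure on the boundary, so the procedure terminates almost everywhere by Poincaré recurrence. Its output has energy less than $E$, and a suitable random choice of $E$ makes the Metropolis test unnecessary.

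\paragraph{Main results.} Let $H$ be smooth and even in $p$, with compact sublevel sets and $Z<\infty$. We consider the Implicit Midpoint Rule (IMR), the Generalized Störmer--Verlet scheme (GSV) when $\nabla_p^2H$ is positive definite, and RATTLE for constrained mechanical systems.
\begin{itemize}
  \item For every $\dt>0$ and almost every energy shell, reflected continuation defines a symplectic and reversible bijection of the shell, up to a null set (Theorem~\ref{thm:main}). On compact subsets of the shell it is the usual scheme when $\dt$ is small.
  \item The resulting (G)HMC algorithms are unbiased and have no acceptance step (Theorem~\ref{thm:unbiased}). Moreover, the one-step HMC algorithm of~\cite{lss}, with any solver, can be completed so that its accepted moves are kept and its rejections become moves. No asymptotic variance increases, and at equilibrium this takes on average at most one reflected continuation and one extra checked solve (Theorem~\ref{thm:completion}).
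  \item Assume that $\nabla_p^2H$ is positive definite and that the gradient and Hessian of $H(\cdot,0)$ never vanish together. A one-step version of the algorithm is then geometrically ergodic, uniformly in $\dt\in[\dt_0,\infty)$, in two cases: on compact position spaces, and for Hamiltonians~\eqref{eq:riemann} with a uniformly elliptic, slowly varying $D$ and a regular superlinear $U$ (Theorem~\ref{thm:ergodic}). Checked algorithms do not have this property in general, in either case.
  \item For IMR, and for GSV with a uniformly elliptic Hamiltonian~\eqref{eq:riemann}, polynomial growth and coercivity assumptions imply that the mean number of reflections is finite for every $\dt$. For $n$ independent copies of the system and a suitably tuned parameter, it is $1+\rmO(\sqrt n\,\dt^2)$ when $\dt$ is small and $\dt=\rmO(n^{-1/4})$ (Theorem~\ref{thm:cost}). This is the range of time steps of standard HMC~\cite{beskos}.
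\end{itemize}

The analysis assumes that solution curves are followed exactly. This is a stronger idealization than the exact solution of one implicit equation used in~\cite{lss}. We bound the mean length of the curves, weighted by their conditioning, but we neither analyze finite precision nor report numerical experiments. The cost bounds are not uniform in $\dt$.

Let us situate the construction with respect to earlier work. Look-ahead, extra-chance and sequential proposal algorithms~\cite{sohl,campos,park} reduce Metropolis rejections by integrating further. They presuppose a globally defined integrator, and an unstable trajectory need not return to an acceptable energy. Locally adaptive step sizes give rise to reversibility failures of their own~\cite{tran}. Extended phase space methods~\cite{tao,cobb} avoid implicit equations by working with a different, larger system.

The ingredients we combine are classical. Identities such as~\eqref{eq:key_intro}, and schemes which prescribe the discrete energy instead of the step, belong to discrete mechanics~\cite{lee,kmo,mw}. Such schemes have their own solvability problems, which Shibberu studied and regularized locally~\cite{shibberu}. Pairing the endpoints of generic solution curves is the basis of degree theory and of homotopy methods~\cite{milnor,cmy}. Alternating two pairings is the involution principle of Garsia and Milne~\cite{gm}, and is also how billiard maps arise in~\cite{melrose}. The random energy level comes from slice sampling~\cite{neal}. To our knowledge, their combination into a global symplectic integrator is new.

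\paragraph{Outline of the work.} Section~\ref{sec:construction} constructs the reflected flow and establishes its geometric properties. Section~\ref{sec:hmc} presents the sampling algorithms, their convergence and an explicit example. Section~\ref{sec:cost} deals with the cost. The longer proofs are gathered in Section~\ref{sec:proofs}.

\section{Symplectic families and reflected continuation}
\label{sec:construction}

Section~\ref{sec:families} isolates the properties of a scheme that we need, and verifies them on three running examples. Section~\ref{sec:reflected} defines the reflected flow, and Section~\ref{sec:global} proves the main theorem.

The position space $\calQ$ is $\bbR^m$, the torus $\bbT^m$, or a connected submanifold $\{c=0\}\subset\bbR^{m+k}$, where $c\colon\bbR^{m+k}\to\bbR^k$ is smooth and has a surjective differential on $\calQ$. Smooth always means $\calC^\infty$. The phase space $\calX=T^*\calQ$ carries the form $\omega=-\rmd(p\cdot\rmd q)$ and the volume form $\vol=\omega^m/m!$. The associated measure is written $\rmd x$. In the constrained case, momenta are identified with tangent vectors. The following assumption is in force throughout.

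\begin{assumption}
  \label{ass:H}
  The function $H\colon\calX\to\bbR$ is smooth, $H\circ S=H$, and $\{H\leqslant E\}$ is compact for every $E\in\bbR$.
\end{assumption}

\subsection{Symplectic families}
\label{sec:families}

We regard all solutions of a scheme, for all steps, as one manifold. A point $u$ of this manifold is a solution with step $s(u)$, initial state $x_-(u)$, final state $x_+(u)$ and discrete energy $\calE(u)$.

\begin{definition}[Symplectic family]
  \label{def:family}
  A symplectic family for $H$ consists of an orientable manifold $\calM$ of dimension $2m+1$, smooth maps $s,\calE\colon\calM\to\bbR$ and $x_\pm\colon\calM\to\calX$, and a smooth involution $R$ of $\calM$, with the following properties. We write $\Lambda_h=\{s=h\}$.
  \begin{enumerate}[label={[F.\roman*]},align=left]
    \item\label{F1} The map $s$ is a submersion. On $\Lambda_0$, the maps $x_-$ and $x_+$ coincide, are diffeomorphisms onto $\calX$, and satisfy $\calE=H\circ x_\pm$.
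    \item\label{F2} $x_+^*\omega-x_-^*\omega=\rmd s\wedge\rmd\calE$.
    \item\label{F3} $s\circ R=s$, $\calE\circ R=\calE$ and $x_\pm\circ R=S\circ x_\mp$.
    \item\label{F4} The set $\{0\leqslant s\leqslant h,\ \calE\leqslant E\}$ is compact for all $h>0$ and $E\in\bbR$.
  \end{enumerate}
\end{definition}

We identify $\Lambda_0$ with $\calX$, so that $R=S$ on $\Lambda_0$.

\begin{definition}[Running examples]
  \label{def:examples}
  \leavevmode
  \begin{itemize}
    \item \emph{IMR.} Let $\calQ=\bbR^m$ or $\bbT^m$. Set $\calM=\calX\times\bbR$ and
    \begin{equation*}
      x_\pm(z,s)=z\pm\frac s2J\nabla H(z),\qquad \calE(z,s)=H(z),\qquad R(z,s)=(Sz,s).
    \end{equation*}
    \item \emph{GSV.} Let $\calQ=\bbR^m$ or $\bbT^m$, and let $\nabla_p^2H$ be positive definite. The set $\calM$ consists of the $(q,q',P,s)\in\bbR^{3m+1}$ such that
    \begin{equation}
      \label{eq:gsv}
      q'-q=\frac s2\bigl(\nabla_pH(q,P)+\nabla_pH(q',P)\bigr),
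    \end{equation}
    modulo simultaneous integer translations of $q$ and $q'$ in the periodic case. Set
    \begin{gather*}
      x_-=\Bigl(q,P+\frac s2\nabla_qH(q,P)\Bigr),\qquad x_+=\Bigl(q',P-\frac s2\nabla_qH(q',P)\Bigr),\\
      \calE=\frac12\bigl(H(q,P)+H(q',P)\bigr),\qquad R(q,q',P,s)=(q',q,-P,s).
    \end{gather*}
    \item \emph{RATTLE.} Let $\calQ=\{c=0\}$ and $H=V(q)+|p|^2/2$. The set $\calM$ consists of the $(q,P,s)\in\bbR^{2(m+k)+1}$ such that
    \begin{equation}
      \label{eq:rattle}
      c(q)=0,\qquad\int_0^1\mathrm{D}c(q+\theta sP)\,P\,\rmd\theta=0.
    \end{equation}
    Then $q'=q+sP$ belongs to $\calQ$. The maps $x_\pm$, $\calE$ and $R$ are given by the GSV formulas, the momenta in $x_-$ and $x_+$ being projected orthogonally onto $T_q\calQ$ and $T_{q'}\calQ$.
  \end{itemize}
\end{definition}

For $h\neq0$, the set $\Lambda_h$ describes all solutions of the usual scheme with step $h$, see~\cite{hlw}.

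\begin{proposition}
  The three examples are symplectic families.
\end{proposition}

\begin{proof}
  For IMR, only~\ref{F2} needs a computation. With $z=(q,p)$,
  \begin{equation*}
    x_+^*\omega-x_-^*\omega=\rmd(s\nabla_qH)\wedge\rmd q+\rmd(s\nabla_pH)\wedge\rmd p=\rmd(s\,\rmd H)=\rmd s\wedge\rmd H.
  \end{equation*}
  For GSV, the derivative of~\eqref{eq:gsv} with respect to $P$ is invertible when $s\neq0$, and the derivative with respect to $q'$ is invertible when $s=0$. For RATTLE, the derivative of the integral in~\eqref{eq:rattle} with respect to $P$ is $\mathrm{D}c(q')$, which is surjective. In both cases $\calM$ is a regular level set, or its quotient by translations. It is therefore orientable, and $s$ is a submersion on it. The rest of~\ref{F1} and~\ref{F3} follow by substitution.

  In both cases also,
  \begin{align*}
    x_+^*(p\cdot\rmd q)-x_-^*(p\cdot\rmd q)
    &=P\cdot\rmd(q'-q)-\frac s2\bigl(\nabla_qH(q,P)\cdot\rmd q+\nabla_qH(q',P)\cdot\rmd q'\bigr)\\
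    &=\rmd\bigl(P\cdot(q'-q)\bigr)-s\,\rmd\calE.
  \end{align*}
  The projections in RATTLE play no role here because $\rmd q$ and $\rmd q'$ are tangent to $\calQ$. Applying $-\rmd$ gives~\ref{F2}. Finally, $H$ is bounded below. A bound on $\calE$ therefore confines $q$, $q'$ and $P$ to compact sets, and a bound on $s$ then bounds $q'-q$. This gives~\ref{F4}.
\end{proof}

By~\ref{F1}, both $(x_-,s)$ and $(x_+,s)$ are coordinate systems near any compact subset of $\Lambda_0$. There $x_+=\varphi_s(x_-)$, where $\varphi_s$ is the usual numerical flow for small steps. In the examples, the position component of $\varphi_s(q,p)$ is $q+s\nabla_pH(q,p)+\rmO(s^2)$. The next lemma is proved in Section~\ref{sec:proof_kappa}.

\begin{lemma}
  \label{lem:kappa}
  In the three examples, $\calE=H(x_\pm)+s^2\kappa(x_\pm)+\rmO(s^3)$ near $\Lambda_0$, for either sign, where $\kappa=\kappa\circ S$ is given by
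  \begin{align*}
    \kappa^{\mathrm{IMR}}&=-\tfrac18\nabla^2H[J\nabla H,J\nabla H],\\
    \kappa^{\mathrm{GSV}}&=\tfrac14\nabla_q^2H[\nabla_pH,\nabla_pH]+\tfrac14\sum_{i,j}\partial_{p_i}\partial_{q_j}H\;\partial_{q_i}H\;\partial_{p_j}H-\tfrac18\nabla_p^2H[\nabla_qH,\nabla_qH],\\
    \kappa^{\mathrm{RATTLE}}&=\tfrac14\nabla_\calQ^2V[p,p]+\tfrac18|\mathrm{II}_q(p,p)|^2-\tfrac18|\nabla_\calQ V|^2.
  \end{align*}
  Here $\nabla_\calQ$, $\nabla_\calQ^2$ and $\mathrm{II}$ are the gradient, the Hessian and the second fundamental form of $\calQ$.
\end{lemma}

\subsection{Reflected continuation}
\label{sec:reflected}

Consider a symplectic family. Choose a volume form $\nu$ on $\calM$, and define two vector fields $\xi_\pm$ by
\begin{equation*}
  \iota_{\xi_\pm}\nu=x_\pm^*\vol.
\end{equation*}
The field $\xi_\pm$ is nonzero exactly where $x_\pm$ is a submersion, and $x_\pm$ is constant along its flow lines. Changing $\nu$ by a positive factor only reparametrizes these lines. The key observation is that the two fields have the same projection on the $(s,\calE)$ plane.

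\begin{lemma}
  \label{lem:same}
  On $\calM$, one has $\rmd s(\xi_+)=\rmd s(\xi_-)$ and $\rmd\calE(\xi_+)=\rmd\calE(\xi_-)$. After possibly changing the sign of $\nu$, one also has $\rmd s(\xi_\pm)>0$ on $\Lambda_0$.
\end{lemma}

\begin{proof}
  For every $1$-form $\alpha$, one has $\alpha(\xi_\pm)\,\nu=\alpha\wedge x_\pm^*\vol$. By~\ref{F2}, the form $x_+^*\vol-x_-^*\vol$ is a multiple of $\rmd s\wedge\rmd\calE$. Its wedge products with $\rmd s$ and $\rmd\calE$ therefore vanish. By~\ref{F1}, the function $\rmd s(\xi_-)$ does not vanish on the connected set $\Lambda_0$.
\end{proof}

We make this choice of sign from now on. For IMR, with $M=\frac s2J\nabla^2H(z)$, one can take
\begin{equation*}
  \xi_\pm(z,s)=\Bigl(\mp\tfrac12\adj(\rmI\pm M)\,J\nabla H(z),\ \det(\rmI\pm M)\Bigr),
\end{equation*}
where $\adj$ denotes the adjugate matrix. The step $s$ need not be monotone along a flow line.

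Fix a time step $\dt>0$, a parameter $\gamma\in\bbR$, and a pair $E=(E_-,E_+)$ with $-\infty\leqslant E_-<E_+<\infty$. The choice $\gamma=0$ is enough except in high dimension. Define
\begin{equation*}
  G=\calE-\gamma s^2,\qquad\calN=\{0\leqslant s\leqslant\dt,\ E_-\leqslant G\leqslant E_+\}.
\end{equation*}
The set $\calN$ is compact by~\ref{F4}. Let $\partial\calN$ be the subset where at least one of the four inequalities is an equality, and $\Sigma$ the subset where exactly one is. Thus $\Sigma$ is the union of the \emph{base} ($s=0$), the \emph{top} ($s=\dt$) and the two \emph{walls} ($G=E_\pm$). The base is the energy shell
\begin{equation*}
  \calX_E=\{x\in\calX,\ E_-<H(x)<E_+\}.
\end{equation*}
We call $E$ \emph{admissible} if its finite entries are regular values of $G$, $G|_{\Lambda_0}$ and $G|_{\Lambda_{\dt}}$. By Sard's theorem, this excludes only a null set of values.

By Lemma~\ref{lem:same}, $\xi_-$ points strictly into $\calN$ at a point of $\Sigma$ if and only if $\xi_+$ does. Denote the set of such points by $\Sin$, and the set where both fields point strictly outwards by $\Sout$. The base is contained in $\Sin$.

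\begin{algorithm}[ht]
  \caption{Reflected continuation.}
  \label{alg:reflected}
  Consider $x\in\calX_E$, and set $u_0=x$ and $j=0$.
  \begin{enumerate}[label={[\thealgorithm.\roman*]},align=left]
    \item\label{step:forward} \emph{Forward arc.} Follow $\xi_-$ from $u_j$ until the first return to $\partial\calN$, at a point $u_{j+1}$.
    \item \emph{Backward arc.} Follow $-\xi_+$ from $u_{j+1}$ until the first return to $\partial\calN$, at a point $u_{j+2}$.
    \item If $u_{j+2}$ is in the base, return $\Psi_E(x)=u_{j+2}$. Otherwise increase $j$ by $2$ and go to~\ref{step:forward}.
  \end{enumerate}
\end{algorithm}

The \emph{reflected flow} $\Psi_E$ is defined by Algorithm~\ref{alg:reflected}. We call $x$ \emph{regular} if every arc has finite duration, the points $u_j$ lie alternately in $\Sin$ and $\Sout$, and the algorithm stops after finitely many arcs. The points visited are then $u_0,\dots,u_{K+1}$, where the odd integer $K=K(x,E)$ is the \emph{number of reflections}. Let $\calD_E$ be the set of regular points. By convention, $\Psi_E=S$ on $\calX_E\setminus\calD_E$.

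\subsection{A global symplectic and reversible map}
\label{sec:global}

Since $\rmd s\wedge\rmd\calE=\rmd s\wedge\rmd G$, property~\ref{F2} shows that $x_-^*\omega$ and $x_+^*\omega$ have the same restriction $\Omega$ to $\Sigma$ when $E$ is admissible. Let $\lambda=|\Omega^m/m!|$ be the associated measure on $\Sigma$. It is finite because $\calN$ is compact. On the base, $\Omega=\omega$ and $\lambda=\rmd x$.

\begin{theorem}
  \label{thm:main}
  Consider a symplectic family, any $\dt>0$ and $\gamma\in\bbR$, and an admissible $E$.
  \begin{enumerate}[label=(\roman*)]
    \item The set $\calD_E$ is open and has full measure in $\calX_E$.
    \item The map $\Psi_E$ is smooth and symplectic on $\calD_E$, and $S\circ\Psi_E$ is an involution of $\calD_E$. In particular, $\Psi_E$ is a volume-preserving bijection of $\calX_E$ up to a null set.
    \item The set $\{x\in\calX_E,\ \Psi_E(x)=Sx\}$ is null.
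    \item For every measurable $F\colon\Sigma\to[0,\infty]$,
    \begin{equation}
      \label{eq:kac}
      \int_{\calX_E}\sum_{j=0}^{K}F(u_j)\,\rmd x\leqslant\int_\Sigma F\,\rmd\lambda.
    \end{equation}
  \end{enumerate}
  Moreover, for fixed $E$ and $\gamma$, one has $\Psi_E=\varphi_{\dt}$ on any given compact subset of $\calX_E$ when $\dt$ is small enough.
\end{theorem}

\begin{proof}
  \emph{Step 1: two bijections between boundary points.} Consider the points $u\in\Sin$ whose flow line under $\xi_-$ first returns to $\partial\calN$ at a point of $\Sout$, and call this point $T_-(u)$. Both crossings are transverse, so $T_-$ is a diffeomorphism between open subsets of $\Sin$ and $\Sout$. Since $x_-\circ T_-=x_-$, it preserves $\Omega$, and hence $\lambda$.

  We claim that its domain and range have full $\lambda$-measure in $\Sin$ and $\Sout$. Let $Y\subset\calX$ be the union of the following sets:
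  \begin{itemize}
    \item the critical values of $x_-\colon\calM\to\calX$;
    \item the critical values of its restrictions to the hypersurfaces $\Lambda_0$, $\Lambda_{\dt}$ and $\{G=E_\pm\}$;
    \item the image under $x_-$ of $\partial\calN\setminus\Sigma$.
  \end{itemize}
  By admissibility, $\partial\calN\setminus\Sigma$ is a manifold of dimension $2m-1$. Sard's theorem thus shows that $Y$ is null. As $\lambda=|x_-^*\vol|$ on $\Sigma$, the area formula gives $\lambda(\Sigma\cap x_-^{-1}(Y))=0$.

  For $y\notin Y$, the set $x_-^{-1}(y)\cap\calN$ is a compact one-dimensional manifold. Its boundary is $x_-^{-1}(y)\cap\Sigma$, and it meets $\Sigma$ transversally. Its components are therefore circles and arcs. The field $\xi_-$ is tangent to each arc and does not vanish on it, so it runs in finite time from one endpoint, in $\Sin$, to the other, in $\Sout$. This proves the claim.

  We also have $\lambda=|x_+^*\vol|$ on $\Sigma$. The same argument, applied to $x_+$ and $-\xi_+$, gives a diffeomorphism $T_+$ between open subsets of full measure of $\Sout$ and $\Sin$, which preserves $\Omega$.

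  \emph{Step 2: recurrence.} Up to a null set, $T=T_+\circ T_-$ is a measure-preserving bijection of the finite measure space $(\Sin,\lambda)$. By Poincaré's recurrence theorem, the first return time $r$ to $\calX_E\subset\Sin$ is finite almost everywhere on $\calX_E$. The points where it is defined and finite are precisely the regular points, and there
  \begin{equation*}
    \Psi_E=T^r,\qquad K=2r-1.
  \end{equation*}
  The maps $T_\pm$ are smooth on open sets, and the base is open and closed in $\Sigma$. Hence $\calD_E$ is open, $r$ is locally constant, and $\Psi_E$ is smooth and preserves $\Omega=\omega$.

  \emph{Step 3: reversibility.} By~\ref{F3}, $R$ preserves $\calN$ and each of its faces, and exchanges the fibres of $x_-$ with those of $x_+$. Apply $R$ to the path of a regular point $x$, and traverse the result in the opposite direction. The new path goes from $S\Psi_E(x)$ to $Sx$ and meets the base only at its ends. It consists of arcs transverse to $\Sigma$, lying alternately in fibres of $x_-$ and of $x_+$, and the first one lies in a fibre of $x_-$. Such an arc is determined by its starting point. The new path is therefore the one that Algorithm~\ref{alg:reflected} produces from $S\Psi_E(x)$. Thus $S\Psi_E(x)\in\calD_E$ and $\Psi_E(S\Psi_E(x))=Sx$. This completes the proof of (i) and (ii).

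  \emph{Step 4: the remaining statements.} At a Lebesgue density point of its set of fixed points, a $\calC^1$ map has the identity as differential. This is impossible for $S\circ\Psi_E$, which pulls back $\omega$ to $-\omega$. This proves (iii).

  Since $T$ is injective, the sets $T^i(\{x\in\calD_E,\ r(x)>i\})$, $i\geqslant0$, are pairwise disjoint in $\Sin$. Their images under $T_-$ are pairwise disjoint in $\Sout$. These are the ranges of the maps $x\mapsto u_{2i}$ and $x\mapsto u_{2i+1}$ which appear in~\eqref{eq:kac}, and these maps preserve $\lambda$. Summing over $i$ gives (iv), as in the proof of Kac's lemma~\cite{kac}.

  Finally, let $x$ range over a compact subset of $\calX_E$, and let $\dt$ be small. In the coordinates $(x_\pm,s)$, the first two arcs are graphs over $s\in[0,\dt]$, on which $E_-<G<E_+$. Hence $K=1$ and $\Psi_E(x)=\varphi_{\dt}(x)$.
\end{proof}

\begin{remark}
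  \label{rem:time}
  Each reflection point $u_j$ is an exact solution of the scheme, with a step $s_j\in(0,\dt]$. The output is reached by a forward step $s_1$, a backward step $s_2$, and so on, for a net time
  \begin{equation*}
    \tau=s_1-s_2+\dots+s_K.
  \end{equation*}
  Any quantity conserved by all solutions of the scheme, such as a quadratic first integral for IMR, is therefore conserved by $\Psi_E$. The energy of the iterates stays in $(E_-,E_+)$ for all times. In general, $\Psi_E$ has no continuous extension to $\calX_E$.
\end{remark}

\section{Rejection-free HMC schemes}
\label{sec:hmc}

We assume from now on that $Z<\infty$ in~\eqref{eq:mu}. Section~\ref{sec:algorithm} introduces the sampling algorithm, and Section~\ref{sec:completion} combines it with an arbitrary checked solver. Section~\ref{sec:ergodic} states the convergence result, and Section~\ref{sec:sphere} works out an example.

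\subsection{The algorithm and its invariant measure}
\label{sec:algorithm}

Algorithm~\ref{alg:hmc} depends on $\dt$, on $\gamma$, on a number of steps $L\geqslant1$, and on a parameter $b\geqslant0$ which controls the width of the shell.

\begin{algorithm}[ht]
  \caption{Rejection-free HMC.}
  \label{alg:hmc}
  Given the current position $q$:
  \begin{enumerate}[label={[\thealgorithm.\roman*]},align=left]
    \item\label{step:momenta} Draw $p$ from the conditional law $\mu(\rmd p\,|\,q)$, and set $x=(q,p)$.
    \item\label{step:levels} Draw independent exponential variables $\eta_-$ and $\eta_+$ with rates $b$ and $1+b$, where $\eta_-=\infty$ if $b=0$. Set $E_\pm=H(x)\pm\eta_\pm$.
    \item Move to $(q',p')=\Psi_E^L(x)$.
  \end{enumerate}
\end{algorithm}

\begin{theorem}
  \label{thm:unbiased}
  For every symplectic family and all values of $\dt$, $\gamma$, $L$ and $b$, Algorithm~\ref{alg:hmc} leaves $\mu$ invariant, and the chain of positions is reversible with respect to $\pi$. At equilibrium, all calls to Algorithm~\ref{alg:reflected} are almost surely made at regular points. Invariance also holds if~\ref{step:momenta} is replaced by any momentum update which preserves $\mu$, as in GHMC.
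\end{theorem}

\begin{proof}
  By transversality, the set of pairs $(x,E)$ with $x\in\calD_E$ is open, and $\Psi_E(x)$ is continuous on it. The algorithm is therefore measurable. If $x\sim\mu$ and $b>0$, the pair $(x,E)$ has density
  \begin{equation}
    \label{eq:joint}
    Z^{-1}\,b(1+b)\,\rme^{bE_--(1+b)E_+}\,\mathbf{1}_{E_-<H(x)<E_+}.
  \end{equation}
  If $b=0$, the pair $(x,E_+)$ has density $Z^{-1}\rme^{-E_+}\mathbf{1}_{H(x)<E_+}$. In both cases $E$ is almost surely admissible, and $x$ is uniform on $\calX_E$ conditionally on $E$.

  By Theorem~\ref{thm:main}, the iterates of $x$ are almost surely regular, and $S\circ\Psi_E^L$ is a volume-preserving involution of $\calX_E$ up to a null set. The pair $(x,S\Psi_E^L(x))$ is thus exchangeable. All claims follow, since $S$ preserves $\mu$ and does not change positions.
\end{proof}

In GHMC, a rejection replaces $x$ by $Sx$. By Theorem~\ref{thm:main}(iii), a step of $\Psi_E$ has this outcome with probability zero at equilibrium. As with the exact Hamiltonian flow, a periodic orbit may still bring the position back to its starting value.

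\subsection{Completing a solver with reversibility check}
\label{sec:completion}

It is natural to try Newton's method first, and to use continuation only when the usual algorithm would reject. This can be done without bias.

We call \emph{checked solver} a $\calC^1$ involution $\psi$ of an open set $\calB\subset\calX$ such that $\psi^*\omega=-\omega$. By~\cite[Section~2]{lss}, every solver for IMR or GSV in the sense of that paper gives one: $\calB$ is the set of points which pass the reversibility check, and $\psi$ is the computed step followed by $S$. Take $b=0$, draw $E$ as in~\ref{step:levels}, and set
\begin{equation*}
  \calA_E=\{x\in\calB\cap\calX_E,\ \psi(x)\in\calX_E\}.
\end{equation*}
A point $x\in\calB$ belongs to $\calA_E$ with probability $\min(1,\rme^{H(x)-H(\psi(x))})$. The one-step HMC algorithm of~\cite{lss} thus moves to $\psi(x)$ if $x\in\calA_E$, and stays at $x$ otherwise.

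\begin{algorithm}[ht]
  \caption{One-step HMC with a completed solver.}
  \label{alg:completed}
  Given $q$, draw $x$ and $E$ as in~\ref{step:momenta}--\ref{step:levels}, with $b=0$.
  \begin{enumerate}[label={[\thealgorithm.\roman*]},align=left]
    \item If $x\in\calA_E$, return $\psi(x)$.
    \item Otherwise set $y=S\Psi_E(x)$. While $y\in\calA_E$, replace $y$ by $S\Psi_E(\psi(y))$. Return $y$.
  \end{enumerate}
\end{algorithm}

\begin{theorem}
  \label{thm:completion}
  For every symplectic family, every $\dt>0$ and every checked solver, the following holds at equilibrium.
  \begin{enumerate}[label=(\roman*)]
    \item Algorithm~\ref{alg:completed} almost surely terminates and returns a point different from $x$. Its chain of positions is reversible with respect to $\pi$.
    \item For every $f\in L^2(\pi)$, the asymptotic variance of the ergodic averages of $f$ is at most that of the checked one-step HMC algorithm.
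    \item The mean number of calls to $\Psi_E$ is at most one, and each is followed by one checked solve. The mean total number of reflections is at most $\bbE[K(x,E)]$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Fix an admissible $E$, and write $\chi=S\circ\Psi_E$. Let $\widetilde\psi$ be equal to $\psi$ on $\calA_E$, and to the identity on $C=\calX_E\setminus\calA_E$. Both $\chi$ and $\widetilde\psi$ are volume-preserving involutions of $\calX_E$. On $C$, the output $\widehat\psi$ of the algorithm is the first return map of $\chi\circ\widetilde\psi$ to $C$. It is thus defined almost everywhere and preserves volume.

  The point $\widehat\psi(x)$ is reached from $x\in C$ through a palindromic composition $\chi\circ\psi\circ\dots\circ\psi\circ\chi$, all of whose intermediate points lie in $\calA_E$. The same composition leads back to $x$, so $\widehat\psi$ is an involution. Reversibility follows as in Theorem~\ref{thm:unbiased}. Each of these countably many compositions, like $\psi$ itself, pulls back $\omega$ to $-\omega$. Their fixed points form a null set, as in Step~4 above. This proves (i).

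  The new position kernel dominates the checked one off the diagonal, because all accepted moves are kept. For two $\pi$-reversible kernels, such a domination orders the asymptotic variances of all functions in $L^2(\pi)$ \cite{peskun,tierney}. This proves (ii).

  Let $r$ be the return time to $C$. The sets $(\chi\circ\widetilde\psi)^i(C\cap\{r>i\})$, $i\geqslant0$, are pairwise disjoint, and $\Psi_E$ is called on their images under $\widetilde\psi$. Integrating the functions $1$ and $K$ over these disjoint images, and then over $E$, gives (iii).
\end{proof}

\subsection{Geometric ergodicity, uniformly for large time steps}
\label{sec:ergodic}

When both walls are present, they shorten the step wherever the discrete energy varies quickly. As a result, a large $\dt$ does not freeze the chain. The following theorem is proved in Section~\ref{sec:proof_ergodic}.

\begin{theorem}
  \label{thm:ergodic}
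  Let $P_{\dt}$ be the position kernel of Algorithm~\ref{alg:hmc} for one of the three examples, with $L=1$, $\gamma=0$ and a fixed $b>0$. Assume that $\nabla_p^2H$ is positive definite, and that $U=H(\cdot,0)$ has no critical point at which its Hessian is the zero matrix. Assume also one of the following:
  \begin{enumerate}[label=(\alph*)]
    \item $\calQ$ is compact;
    \item $\calQ=\bbR^m$, $H$ has the form~\eqref{eq:riemann} with $a\rmI_m\leqslant D\leqslant a^{-1}\rmI_m$ for some $a>0$, and, as $|q|\to\infty$,
    \begin{equation}
      \label{eq:tails}
      |\nabla U|\to\infty,\qquad|\nabla D|=\mathrm{o}(|\nabla U|),\qquad|\nabla^2U|+|\nabla^2D|=\mathrm{o}(|\nabla U|^2).
    \end{equation}
  \end{enumerate}
  Then, for every $\dt_0>0$, there exist $C<\infty$ and $\rho<1$ such that
  \begin{equation*}
    \forall\dt\geqslant\dt_0,\quad\forall q\in\calQ,\quad\forall n\geqslant0,\qquad\bigl\|P_{\dt}^n(q,\cdot)-\pi\bigr\|_{\TV}\leqslant C\,\rme^{U(q)/2}\rho^n.
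  \end{equation*}
\end{theorem}

Checked algorithms behave differently in both cases. For RATTLE on a compact $\calQ$, a solution starting from $(q,p)$ exists only if $p$ is within distance $\mathrm{diam}(\calQ)/\dt$ of $\frac{\dt}2\nabla_\calQ V(q)$. Whatever the solver, the checked chain then moves with probability $\rmO(\dt^{-m})$. For GSV with $D=\rmI_m$, the checked one-step algorithm is the Metropolis-adjusted Langevin algorithm. It is not geometrically ergodic for any time step when $|\nabla U|/|q|\to\infty$ \cite{rt}. By contrast, condition~\eqref{eq:tails} allows potentials such as $(|q|^2-1)^2$ and $\rme^{|q|^2}$.

\subsection{An explicit example}
\label{sec:sphere}

Take RATTLE on the unit sphere of $\bbR^3$, with $V=0$, $\gamma=b=0$ and $L=1$. The forward curve from $(q,p)$ is parametrized by an angle $\theta\in[0,\pi)$:
\begin{equation*}
  q'=\cos\theta\;q+\sin\theta\,\frac p{|p|},\qquad s=\frac{\sin\theta}{|p|},\qquad\calE=\frac{H(q,p)}{\cos^2(\theta/2)}.
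\end{equation*}
If $|p|>1/\dt$, the scheme has no solution with step $\dt$. A checked algorithm therefore moves with probability at most $\varepsilon=1-\rme^{-1/(2\dt^2)}$.

For the same momenta, the forward arc reaches the wall when $\cos^2(\theta/2)=H/E_+$. The backward arc is its mirror image and ends on the base. Now $H$ and $\eta_+$ are independent standard exponential variables, so $2H/E_+-1$ is uniform on $(-1,1)$. It is also independent of $p/|p|$. Using the rule $\cos\theta=2H/E_+-1$ for all $p$ would thus make $q'$ exactly uniform, which is the classical cosine law for a spherical cavity. Hence
\begin{equation*}
  \|P_{\dt}(q,\cdot)-\pi\|_{\TV}\leqslant\varepsilon.
\end{equation*}
As $\dt\to\infty$, the checked chain stops moving, whereas Algorithm~\ref{alg:hmc} tends to independent sampling.

\section{Cost of the reflected continuation}
\label{sec:cost}

Section~\ref{sec:cost_general} bounds the mean number of reflections by explicit integrals. Section~\ref{sec:cost_dim} draws the consequences under growth assumptions. Expectations are taken with $x\sim\mu$ and $E$ drawn as in~\ref{step:levels}. By invariance, the bounds apply to each of the $L$ steps of a trajectory.

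\subsection{A general bound}
\label{sec:cost_general}

Write $K=K_{\mathrm{top}}+K_{\mathrm{wall}}$, according to the face on which the reflections occur.

\begin{proposition}
  \label{prop:cost}
  For every symplectic family and all values of the parameters,
  \begin{equation}
    \label{eq:cost}
    \bbE[K_{\mathrm{top}}]\leqslant\frac1Z\int_{\Lambda_{\dt}}\rme^{-G}\,|x_-^*\vol|,\qquad
    \bbE[K_{\mathrm{wall}}]\leqslant\frac{1+2b}Z\int_{\{0<s<\dt\}}\rme^{-G}\,|\rmd G\wedge x_-^*\vol|.
  \end{equation}
\end{proposition}

\begin{proof}
  Apply~\eqref{eq:kac} to the indicator function of each face, and integrate in $E$ against the weight $b(1+b)\rme^{bE_--(1+b)E_+}$ from~\eqref{eq:joint}. The integral of this weight over $\{E_-<G<E_+\}$ is $\rme^{-G}$, which gives the first bound. Its marginals on $\{E_-<E_+\}$ are $(1+b)\rme^{-E_+}$ and $b\,\rme^{-E_-}$. The coarea formula for $G$ then gives the second bound. For $b=0$, use the weight $\rme^{-E_+}$ and the upper wall only.
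\end{proof}

\subsection{Finite mean cost and scaling with the dimension}
\label{sec:cost_dim}

\begin{assumption}
  \label{ass:growth}
  The position space is $\bbR^m$. The function $H$ and each of its derivatives are polynomially bounded, and $H(x)\geqslant c_0|x|^\alpha-C_0$ for some $c_0,C_0,\alpha>0$. The scheme is either IMR, or GSV with $H$ of the form~\eqref{eq:riemann} and $a\rmI_m\leqslant D\leqslant a^{-1}\rmI_m$ for some $a>0$.
\end{assumption}

Under this assumption, $\calM$ has global coordinates $(z,s)\in\bbR^{2m}\times\bbR$. For GSV they are given by $z=(q,w)$ and
\begin{equation}
  \label{eq:coordinates}
  q'=q+sD(q)w,\qquad P=2\bigl(D(q)+D(q')\bigr)^{-1}D(q)w.
\end{equation}
Following the complexity theory of continuation methods~\cite{shub}, we measure the difficulty of a path by its \emph{conditioned length} $\int(1+\sigma_{\min}^{-1})\,\rmd l$. Here $\rmd l$ is the Euclidean length in $(z,s)$, and $\sigma_{\min}$ is the smallest of the $2m$ singular values of $\mathrm{D}x_-$ on forward arcs, and of $\mathrm{D}x_+$ on backward arcs. We call a step \emph{standard} if it has a single reflection, on the top, and $s$ is monotone along both arcs. A standard step is an ordinary step of the scheme.

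\begin{theorem}
  \label{thm:cost}
  Suppose that Assumption~\ref{ass:growth} holds, and fix $b\geqslant0$.
  \begin{enumerate}[label=(\roman*)]
    \item For all $\dt>0$ and $\gamma\in\bbR$, the number of reflections and the conditioned length have finite expectations.
    \item Let $\bar\kappa=\int\kappa\,\rmd\mu$ and $\ell>0$. There exist $C<\infty$ and $\dt_\star>0$ with the following property. For every $n\geqslant1$, apply the algorithm to $H_n(x^1,\dots,x^n)=\sum_iH(x^i)$, with
    \begin{equation*}
      \dt\leqslant\min(\dt_\star,\ell n^{-1/4}),\qquad|\gamma-n\bar\kappa|\leqslant\ell\sqrt n.
    \end{equation*}
    Then, with $\tau$ the net time of Remark~\ref{rem:time},
    \begin{equation*}
      \bbE[K-1]+\bbP(\text{the step is not standard})+\bbE\Bigl|\frac\tau{\dt}-1\Bigr|\leqslant C\sqrt n\,\dt^2.
    \end{equation*}
  \end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof_cost}. If $\dt$ is a small multiple of $n^{-1/4}$, a trajectory whose mean net time is of order one thus consists on average of $\rmO(n^{1/4})$ arcs. Note that $\sqrt n$, the tolerance on $\gamma$, is also the order of the fluctuations of $\sum_i\kappa(x^i)$ at equilibrium.

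\section{Proofs of the remaining results}
\label{sec:proofs}

We prove in turn Lemma~\ref{lem:kappa}, Theorem~\ref{thm:ergodic} and Theorem~\ref{thm:cost}.

\subsection{Proof of Lemma~\ref{lem:kappa}}
\label{sec:proof_kappa}

The three functions $\kappa$ are even in $p$. By~\ref{F3}, it is therefore enough to treat $x_-$. For IMR, $\nabla H\cdot J\nabla H=0$ gives
\begin{equation*}
  H(x_-)=H(z)+\frac{s^2}8\nabla^2H[J\nabla H,J\nabla H]+\rmO(s^3).
\end{equation*}
For GSV, with all terms on the right-hand sides evaluated at $(q,P)$,
\begin{align*}
  H(x_-)&=H+\frac s2\nabla_qH\cdot\nabla_pH+\frac{s^2}8\nabla_p^2H[\nabla_qH,\nabla_qH]+\rmO(s^3),\\
  H(q',P)&=H+s\nabla_qH\cdot\nabla_pH+\frac{s^2}2\Bigl(\nabla_q^2H[\nabla_pH,\nabla_pH]+\sum_{i,j}\partial_{p_i}\partial_{q_j}H\;\partial_{q_i}H\;\partial_{p_j}H\Bigr)+\rmO(s^3).
\end{align*}
For RATTLE with $x_-=(q,p)$, the component of $P$ tangent at $q$ is $p-\frac s2\nabla_\calQ V(q)$. Since $q+sP\in\calQ$, its normal component is $\frac s2\mathrm{II}_q(p,p)+\rmO(s^2)$, and
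\begin{equation*}
  V(q')=V(q)+s\,p\cdot\nabla_\calQ V+\frac{s^2}2\bigl(\nabla_\calQ^2V[p,p]-|\nabla_\calQ V|^2\bigr)+\rmO(s^3).
\end{equation*}
In each case, substitution into $\calE-H(x_-)$ gives the result.\qed

\subsection{Proof of Theorem~\ref{thm:ergodic}}
\label{sec:proof_ergodic}

We use Harris' theorem in the form of~\cite{hm}. Suppose that a kernel $P$ and a function $W\geqslant0$ satisfy $PW\leqslant\rho_0W+C_1$ with $\rho_0<1$. Suppose also that $P(q,\cdot)$ dominates a fixed nonzero measure for all $q\in\{W\leqslant C_2\}$, where $C_2>2C_1/(1-\rho_0)$. Then $P$ has a unique invariant probability measure, and the total variation distance from $P^n(q,\cdot)$ to it is at most $C(1+W(q))\rho^n$. The constants $C$ and $\rho<1$ depend only on $\rho_0$, $C_1$, $C_2$ and the mass of the minorizing measure. We take $W=\rme^{U/2}$. No constant below depends on $\dt\geqslant\dt_0$.

\paragraph{A point where $\kappa$ does not vanish.} Fix $q_0\in\calQ$. In all three examples,
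\begin{equation*}
  \kappa(q_0,0)=-\tfrac18\nabla_p^2H[\nabla U,\nabla U],
\end{equation*}
which is nonzero unless $q_0$ is a critical point of $U$. At a critical point, evenness gives $\nabla_qH=\rmO(|p|^2)$ and $\nabla_q\nabla_pH=\rmO(|p|)$. With $A=\nabla_p^2H(q_0,0)$, Lemma~\ref{lem:kappa} then yields
\begin{equation*}
  \kappa(q_0,p)=c_1\nabla^2U(q_0)[Ap,Ap]+\rmO(|p|^4),
\end{equation*}
where $c_1=-1/8$ for IMR and $c_1=1/4$ otherwise. There is thus always a point $x_0=(q_0,p_0)$ with $\kappa(x_0)\neq0$. We assume that $\kappa(x_0)>0$. The other case is obtained by exchanging the two walls.

\paragraph{Minorization.} By Lemma~\ref{lem:kappa}, there are an open neighborhood $\mathcal{O}$ of $\{x_0,Sx_0\}$ and $\sigma_0\in(0,\dt_0)$ with the following property. For $x\in\mathcal{O}$, $0<\sigma<\sigma_0$ and $y=\varphi_\sigma(x)$, one has $|H(y)-H(x)|<1$, and the derivative of $\calE$ with respect to $s\in(0,\sigma]$ is positive along both local curves $\{x_-=x\}$ and $\{x_+=y\}$. Let $e(x,\sigma)$ be the value of $\calE$ at their common point in $\Lambda_\sigma$.

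If $E_+=e(x,\sigma)$ and $E_-<H(x)-1$, then $x$ is regular, the only reflection is on the upper wall, and $\Psi_E(x)=y$. This holds for every $\dt\geqslant\dt_0$. The variable $\eta_+$ has a positive continuous density, and $\partial_\sigma e>0$. The conditional density of $p$ is locally bounded below, because $\int\rme^{-H(q,p)}\rmd p$ is locally bounded. Indeed, convexity and Assumption~\ref{ass:H} imply that $H$ grows at least linearly in $p$, locally uniformly in $q$. Writing $q_\sigma$ for the position component of $\varphi_\sigma$, we obtain
\begin{equation}
  \label{eq:minor}
  P_{\dt}(q,B)\geqslant\int_0^{\sigma_0}\!\!\int_{\{p,\ (q,p)\in\mathcal{O}\}}\mathbf{1}_B(q_\sigma(q,p))\,g(q,p,\sigma)\,\rmd p\,\rmd\sigma
\end{equation}
for every Borel set $B$, where $g$ is locally bounded below by a positive constant.

Fix $\sigma_1\in(0,\sigma_0)$ so small that $x_1=(q_1,p_1)=S\varphi_{\sigma_1}(x_0)$ belongs to $\mathcal{O}$, and that $\partial_pq_{\sigma_1}=\sigma_1\nabla_p^2H+\rmO(\sigma_1^2)$ is invertible at $x_0$ and $x_1$. The map $(q,p,\sigma)\mapsto(q,q_\sigma(q,p),\sigma)$ is then a local diffeomorphism at $(x_0,\sigma_1)$ and at $(x_1,\sigma_1)$. By a change of variables in~\eqref{eq:minor}, for all $q$ near $q_0$, the measure $P_{\dt}(q,\cdot)$ dominates a fixed multiple of the volume measure on a neighborhood of $q_1$. Since $\varphi_{\sigma_1}(x_1)=Sx_0$, the same holds with $q_0$ and $q_1$ exchanged. Hence $q_0$ has an open neighborhood $O$ such that, for some $c_2>0$,
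\begin{equation*}
  \forall q\in O,\qquad P_{\dt}^2(q,\rmd q')\geqslant c_2\mathbf{1}_O(q')\,\rmd q'.
\end{equation*}
Cover a compact connected subset of $\calQ$ by finitely many such sets $O_1,\dots,O_N$, each of which meets it. Their intersection graph is connected. Chaining the last inequality shows that $P_{\dt}^{2N}(q,\cdot)$ dominates a fixed multiple of the volume measure on $O_1$, for all $q$ in the compact set.

\paragraph{Drift.} In case (a), $W$ is bounded and the drift condition is trivial. In case (b), write $p=D(q)^{-1/2}\Gamma$, where $\Gamma$ is a standard Gaussian vector. The output $(q',p')$ has energy less than $E_+$, so
\begin{equation}
  \label{eq:domination}
  W(q')/W(q)\leqslant\exp\bigl(|\Gamma|^2/4+\eta_+/2\bigr).
\end{equation}
The right-hand side is integrable. It thus suffices to prove that
\begin{equation}
  \label{eq:drift}
  \limsup_{|q|\to\infty}\ \sup_{\dt\geqslant\dt_0}\frac{P_{\dt}W(q)}{W(q)}\leqslant\frac b{1+b}.
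\end{equation}

Take sequences $|q_k|\to\infty$ and $\dt_k\geqslant\dt_0$, and set
\begin{equation*}
  \varepsilon_k=|\nabla U(q_k)|^{-1},\qquad H^k(y,p)=H(q_k+\varepsilon_ky,p)-U(q_k).
\end{equation*}
By~\eqref{eq:tails}, the gradient of $|\nabla U|^{-1}$ tends to zero at infinity. Hence $\varepsilon_k|\nabla U(q_k+\varepsilon_ky)|\to1$, locally uniformly in $y$. Using~\eqref{eq:tails} again, a subsequence of $H^k$ converges in $\calC^2$ on compact sets to
\begin{equation*}
  H^\infty(y,p)=v\cdot y+\tfrac12p^{\mathsf T}D_\infty p,
\end{equation*}
where $|v|=1$ and $D_\infty$ is positive definite. Solutions of the scheme for $H$ with step $\varepsilon_ks$ correspond to solutions for $H^k$ with step $s$, and their discrete energies differ by $U(q_k)$. After this rescaling, the top is at $s=\dt_k/\varepsilon_k$, which tends to infinity.

Set $\beta=v^{\mathsf T}D_\infty v$. For $H^\infty$ and every $s$, both IMR and GSV have a unique nondegenerate solution for a given initial state, and for a given final state. This solution is the exact flow, and
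\begin{equation*}
  \calE=H^\infty(x_-)-\beta s^2/8=H^\infty(x_+)-\beta s^2/8.
\end{equation*}
The path from $(0,p)$ therefore has a single transverse reflection, on the lower wall, at $\beta s^2=8\eta_-$. It ends at the position $y'=sD_\infty p-s^2D_\infty v/2$.

Fix $(\Gamma,\eta_-,\eta_+)$. By the implicit function theorem, the forward and backward curves for $H^k$, and the values of $\calE$ along them, converge in $\calC^1$ on bounded intervals of $s$. For large $k$, the path is thus regular with a single reflection, and its endpoint converges. Consequently
\begin{equation*}
  U(q')-U(q_k)\longrightarrow v\cdot y'=\sqrt{8\eta_-}\,\Gamma_0-4\eta_-,
\end{equation*}
where $\Gamma_0=\beta^{-1/2}v\cdot D_\infty^{1/2}\Gamma$ is a standard Gaussian variable independent of $\eta_-$. By~\eqref{eq:domination} and dominated convergence, along the subsequence,
\begin{equation*}
  \frac{P_{\dt_k}W(q_k)}{W(q_k)}\longrightarrow\bbE\Bigl[\rme^{\sqrt{2\eta_-}\,\Gamma_0-2\eta_-}\Bigr]=\bbE\bigl[\rme^{-\eta_-}\bigr]=\frac b{1+b}.
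\end{equation*}
This proves~\eqref{eq:drift}.

\paragraph{Conclusion.} We have $P_{\dt}W\leqslant\rho_0W+C_1$ with $\rho_0<1$. Every power of $P_{\dt}$ satisfies a drift inequality with the same ratio $C_1/(1-\rho_0)$. The required sublevel set of $W$ is contained in a compact connected set, namely $\calQ$ or a closed ball. Harris' theorem therefore applies to $P_{\dt}^{2N}$ for some $N$, and the invariant measure is $\pi$ by Theorem~\ref{thm:unbiased}. The result follows, since $W$ is bounded below by a positive constant and the total variation distance to $\pi$ is nonincreasing in time.\qed

\subsection{Proof of Theorem~\ref{thm:cost}}
\label{sec:proof_cost}

In the coordinates $(z,s)$, one has $x_\pm(z,0)=z$. Locally uniformly in $s$, the maps $x_\pm$ and $\calE$ and all their derivatives are polynomially bounded in $z$, and $\calE\geqslant c'|z|^{\alpha'}-C'$ for some positive constants. For GSV, the last bound follows from $|P|\geqslant a^2|w|$ in~\eqref{eq:coordinates} and from $U(q')\geqslant\inf U$.

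\paragraph{Proof of (i).} The integrands in~\eqref{eq:cost} are bounded by a polynomial times $\rme^{-c'|z|^{\alpha'}}$, so $\bbE[K]<\infty$.

Let $w_\pm=1+\sigma_{\min}(\mathrm{D}x_\pm)^{-1}$. For $u\in\Sin$, let $F(u)$ be the integral of $w_-$ along the forward arc issued from $u$. For $u\in\Sout$, let $F(u)$ be the integral of $w_+$ along the backward arc issued from $u$. In a generic fibre, distinct starting points give disjoint arcs. The area and coarea formulas therefore yield
\begin{equation*}
  \int_\Sigma F\,\rmd\lambda\leqslant\sum_\pm\int_\calX\int_{x_\pm^{-1}(y)\cap\calN}w_\pm\,\rmd l\,\rmd y=\sum_\pm\int_\calN w_\pm\,\mathrm{Jac}(x_\pm)\,\rmd z\,\rmd s.
\end{equation*}
Here $\mathrm{Jac}(x_\pm)$ is the product of the $2m$ singular values of $\mathrm{D}x_\pm$, and the integrand is zero at critical points. Apply~\eqref{eq:kac} and integrate in $E$ as in Proposition~\ref{prop:cost}. The mean conditioned length is at most
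\begin{equation*}
  \frac1Z\sum_\pm\int_0^{\dt}\!\!\int\rme^{-G}\bigl(\|\mathrm{D}x_\pm\|^{2m}+\|\mathrm{D}x_\pm\|^{2m-1}\bigr)\,\rmd z\,\rmd s<\infty.
\end{equation*}

\paragraph{Proof of (ii): estimates for one copy.} For a single copy, take $\nu=\rmd s\wedge\vol(z)$ and set
\begin{equation*}
  G_1=\calE-\bar\kappa s^2,\qquad\calJ=\rmd s(\xi_-)=\det\mathrm{D}_zx_-,\qquad A=\rmd G_1(\xi_-).
\end{equation*}
Where $\calJ\neq0$, the ratio $A/\calJ$ is the derivative of $G_1$ with respect to $s$ at fixed $x_-$. Lemma~\ref{lem:kappa} thus gives
\begin{equation}
  \label{eq:A0}
  A(z,0)=0,\qquad\partial_sA(z,0)=2(\kappa(z)-\bar\kappa).
\end{equation}
Define
\begin{equation*}
  \zeta(s)=\frac1Z\int\rme^{-G_1}|\calJ|\,\rmd z,\qquad\widetilde\zeta(s)=\frac1Z\int\rme^{-G_1}\calJ\,\rmd z.
\end{equation*}
The function $\widetilde\zeta$ is smooth, and $\widetilde\zeta(0)=1$. The field $\xi_-$ is divergence-free because $x_-^*\vol$ is closed. Integrating $\operatorname{div}(\rme^{-G_1}\xi_-)=-\rme^{-G_1}A$ in $z$ gives
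\begin{equation}
  \label{eq:zeta_prime}
  \widetilde\zeta'(s)=-\frac1Z\int\rme^{-G_1}A\,\rmd z.
\end{equation}
By~\eqref{eq:A0} and the definition of $\bar\kappa$, it follows that $\widetilde\zeta''(0)=0$.

The function $\widetilde\zeta$ is also even. Indeed, there is a diffeomorphism $\Lambda_s\to\Lambda_{-s}$ which preserves $\calE$ and exchanges $x_-$ and $x_+$. It is $z\mapsto z$ for IMR, and $(q,q',P)\mapsto(q',q,P)$ for GSV. It depends continuously on $s$ and is the identity for $s=0$, so it preserves orientation. Moreover, $x_+^*\vol=x_-^*\vol$ on $\Lambda_s$ by~\ref{F2}. Therefore
\begin{equation}
  \label{eq:zeta}
  \widetilde\zeta(s)=1+\rmO(s^4),\qquad\widetilde\zeta'(s)=\rmO(s^3).
\end{equation}

By the polynomial bounds, there is $\delta>0$ such that, for all small $h>0$,
\begin{equation}
  \label{eq:good}
  |x_\pm-z|\leqslant\tfrac14,\quad\|\mathrm{D}_zx_\pm-\rmI\|\leqslant\tfrac12,\quad\calJ\geqslant\tfrac12\qquad\text{if }|z|\leqslant h^{-\delta}+2\text{ and }0\leqslant s\leqslant h.
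\end{equation}
The integral of a polynomial times $\rme^{-G_1}$ over $\{|z|>s^{-\delta}\}$ is $\rmO(s^N)$ for every $N$. In particular, $\zeta(s)=1+\rmO(s^4)$. Decompose
\begin{equation*}
  A=\calJ Y+B,\qquad Y=\frac A\calJ\,\mathbf{1}_{|z|\leqslant s^{-\delta}},\qquad B=A\,\mathbf{1}_{|z|>s^{-\delta}}.
\end{equation*}
Let $\bbE_s$ be the expectation under the probability density proportional to $\rme^{-G_1}|\calJ|$. Then~\eqref{eq:A0}--\eqref{eq:good} give
\begin{equation}
  \label{eq:moments}
  \bbE_s[Y]=\rmO(s^3),\qquad\bbE_s[Y^2]=\rmO(s^2),\qquad\int\rme^{-G_1}|B|\,\rmd z=\rmO(s^3).
\end{equation}

\paragraph{Proof of (ii): the product.} The family for $H_n$ has coordinates $(z^1,\dots,z^n,s)$. With $\gamma'=\gamma-n\bar\kappa$, one has $G=\sum_iG_1(z^i,s)-\gamma's^2$. The matrix $\mathrm{D}_zx_-$ is block diagonal. With superscripts for the copies, this gives
\begin{equation*}
  \rmd s(\xi_-)=\prod_i\calJ^i,\qquad
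  \rmd G(\xi_-)=\Bigl(\sum_iY^i-2\gamma's\Bigr)\prod_i\calJ^i+\sum_iB^i\prod_{j\neq i}\calJ^j.
\end{equation*}
Since $\sqrt n\,\dt^2\leqslant\ell^2$, one has, for $0\leqslant s\leqslant\dt$,
\begin{equation*}
  \rme^{\gamma's^2}\max(1,\zeta(s))^n\leqslant\exp\bigl(\ell\sqrt n\,\dt^2+Cn\dt^4\bigr)\leqslant1+C\sqrt n\,\dt^2.
\end{equation*}
The first bound in~\eqref{eq:cost} therefore gives $\bbE[K_{\mathrm{top}}]\leqslant1+C\sqrt n\,\dt^2$. For independent copies, $\bbE_s|\sum_iY^i|\leqslant n|\bbE_s[Y]|+(n\bbE_s[Y^2])^{1/2}$. The second bound in~\eqref{eq:cost} and~\eqref{eq:moments} then give
\begin{equation*}
  \bbE[K_{\mathrm{wall}}]\leqslant C\int_0^{\dt}\bigl(ns^3+\sqrt n\,s\bigr)\,\rmd s\leqslant C\sqrt n\,\dt^2.
\end{equation*}
This proves the bound on $\bbE[K-1]$.

Suppose next that $|x^i|\leqslant\dt^{-\delta}$ for all $i$. This fails with probability $\rmO(n\dt^4)$. By~\eqref{eq:good} and the contraction principle, the equation $x_-(z,s)=x^i$ has a unique nondegenerate solution $z^i(s)$ within distance $1$ of $x^i$, for every $s\in[0,\dt]$. The point $y^i=x_+(z^i(\dt),\dt)$ is within distance $1/2$ of $x^i$. The same statement thus holds for the equation $x_+(z,s)=y^i$, whose solution at $s=\dt$ is $z^i(\dt)$. On this event, the step is standard unless the path meets a wall. Hence
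\begin{equation*}
  \bbP(\text{the step is not standard})\leqslant\bbE[K_{\mathrm{wall}}]+Cn\dt^4\leqslant C\sqrt n\,\dt^2.
\end{equation*}
Finally, $\tau=\dt$ for a standard step, and $|\tau-\dt|\leqslant K\dt$ in all cases. Therefore
\begin{equation*}
  \bbE\Bigl|\frac\tau{\dt}-1\Bigr|\leqslant\bbE[K-1]+\bbP(\text{the step is not standard}),
\end{equation*}
which completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{beskos} A.~Beskos, N.~Pillai, G.~Roberts, J.~M. Sanz-Serna and A.~Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli}, 19:1501--1534, 2013.

\bibitem{campos} C.~M. Campos and J.~M. Sanz-Serna. Extra chance generalized hybrid Monte Carlo. \emph{J. Comput. Phys.}, 281:365--374, 2015.

\bibitem{cmy} S.-N. Chow, J.~Mallet-Paret and J.~A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. \emph{Math. Comp.}, 32:887--899, 1978.

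\bibitem{cobb} A.~D. Cobb, A.~G. Baydin, A.~Markham and S.~J. Roberts. Introducing an explicit symplectic integration scheme for Riemannian manifold Hamiltonian Monte Carlo. arXiv:1910.06243, 2019.

\bibitem{duane} S.~Duane, A.~D. Kennedy, B.~J. Pendleton and D.~Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B}, 195:216--222, 1987.

\bibitem{gm} A.~M. Garsia and S.~C. Milne. A Rogers--Ramanujan bijection. \emph{J. Combin. Theory Ser. A}, 31:289--339, 1981.

\bibitem{girolami} M.~Girolami and B.~Calderhead. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. \emph{J. R. Stat. Soc. Ser. B}, 73:123--214, 2011.

\bibitem{hlw} E.~Hairer, C.~Lubich and G.~Wanner. \emph{Geometric Numerical Integration}. Springer, second edition, 2006.

\bibitem{hm} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkhäuser, 2011.

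\bibitem{horowitz} A.~M. Horowitz. A generalized guided Monte Carlo algorithm. \emph{Phys. Lett. B}, 268:247--252, 1991.

\bibitem{kac} M.~Kac. On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.}, 53:1002--1010, 1947.

\bibitem{kmo} C.~Kane, J.~E. Marsden and M.~Ortiz. Symplectic-energy-momentum preserving variational integrators. \emph{J. Math. Phys.}, 40:3353--3371, 1999.

\bibitem{lee} T.~D. Lee. Can time be a discrete dynamical variable? \emph{Phys. Lett. B}, 122:217--220, 1983.

\bibitem{lrs} T.~Lelièvre, M.~Rousset and G.~Stoltz. Hybrid Monte Carlo methods for sampling probability measures on submanifolds. \emph{Numer. Math.}, 143:379--421, 2019.

\bibitem{lss} T.~Lelièvre, R.~Santet and G.~Stoltz. Unbiasing Hamiltonian Monte Carlo algorithms for a general Hamiltonian function. arXiv:2303.15918, 2023.

\bibitem{lsz} T.~Lelièvre, G.~Stoltz and W.~Zhang. Multiple projection Markov chain Monte Carlo algorithms on submanifolds. \emph{IMA J. Numer. Anal.}, 43:737--788, 2023.

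\bibitem{mw} J.~E. Marsden and M.~West. Discrete mechanics and variational integrators. \emph{Acta Numer.}, 10:357--514, 2001.

\bibitem{melrose} R.~B. Melrose. Equivalence of glancing hypersurfaces. \emph{Invent. Math.}, 37:165--191, 1976.

\bibitem{milnor} J.~W. Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.

\bibitem{neal} R.~M. Neal. Slice sampling. \emph{Ann. Statist.}, 31:705--767, 2003.

\bibitem{noble} M.~Noble, V.~De~Bortoli and A.~Durmus. Unbiased constrained sampling with self-concordant barrier Hamiltonian Monte Carlo. arXiv:2210.11925, 2022.

\bibitem{park} J.~Park and Y.~Atchadé. Markov chain Monte Carlo algorithms with sequential proposals. \emph{Stat. Comput.}, 30:1325--1345, 2020.

\bibitem{peskun} P.~H. Peskun. Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika}, 60:607--612, 1973.

\bibitem{rt} G.~O. Roberts and R.~L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. \emph{Bernoulli}, 2:341--363, 1996.

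\bibitem{shibberu} Y.~Shibberu. How to regularize a symplectic-energy-momentum integrator. Preprint, 2005. See also: Is symplectic-energy-momentum integration well-posed? Preprint, 2006.

\bibitem{shub} M.~Shub. Complexity of Bezout's theorem VI: geodesics in the condition (number) metric. \emph{Found. Comput. Math.}, 9:171--178, 2009.

\bibitem{sohl} J.~Sohl-Dickstein, M.~Mudigonda and M.~R. DeWeese. Hamiltonian Monte Carlo without detailed balance. In \emph{Proceedings of the 31st International Conference on Machine Learning}, pages 719--726, 2014.

\bibitem{tao} M.~Tao. Explicit symplectic approximation of nonseparable Hamiltonians: algorithm and long time performance. \emph{Phys. Rev. E}, 94:043303, 2016.

\bibitem{tierney} L.~Tierney. A note on Metropolis--Hastings kernels for general state spaces. \emph{Ann. Appl. Probab.}, 8:1--9, 1998.

\bibitem{tran} J.~H. Tran, T.~S. Kleppe and N.~Bou-Rabee. Locally adaptive step sizes for Hamiltonian Monte Carlo methods. arXiv:2610.16506, 2026.

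\bibitem{zappa} E.~Zappa, M.~Holmes-Cerfon and J.~Goodman. Monte Carlo on manifolds: sampling densities and integrating functions. \emph{Comm. Pure Appl. Math.}, 71:2609--2647, 2018.

\end{thebibliography}

\end{document}
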